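# Exact Thresholds for the Linearization of Penalized Likelihood-type Regression Estimators, with application to Logistic and Log-Linear Smoothing of Heavy-Tailed Responses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Cox and O'Sullivan linearized the roots of penalized likelihood equations under second moment conditions. For regression in $d$ dimensions their theorem reaches the optimal rate when the true function has $s>5d/2$ derivatives, and they conjectured that much less should suffice. We show that, for a Sobolev penalty of integer order $m\ge s$ with $m>d/2$, the bound can be lowered to $d/2$ and no further. The counterexample is logistic or log-linear quasi-likelihood smoothing of responses that carry independent additive errors $\varepsilon_i$ of finite variance. For this model, with a random design on a convex domain and $n\lambda^{d/2m}\gg\log n$, we expand the squared $L_2$ error of linearization. The term that can compete with the variance is $\lambda^{-2}\sum_i\kappa_i|\varepsilon_i/n|^{1+4m/d}$, with constants $\kappa_i$ given by a free boundary problem. This yields a necessary and sufficient condition on $\lambda$ for each number of moments. For symmetric errors with power tails it also yields a stable limit law, and a critical smoothness below which, for some true functions, no choice of $\lambda$ attains the optimal rate.

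*Key words and phrases.* Linearization, Quasi-likelihood, Heavy Tails, Lower Bounds, Free Boundary, Stable Law.

## 1. Introduction

### 1.1. Motivation

A penalized least squares estimator is linear in the responses, so its mean squared error depends on the errors only through their variance. Other penalized likelihood estimators solve nonlinear equations, and one usually studies them by showing that they are close to something linear. Cox and O'Sullivan [6] did this under conditions that ask for only two moments of the score and its derivatives. The price is a lower bound on the smoothing parameter. For regression on a $d$-dimensional domain, this bound admits the rate-optimal smoothing parameter when the true function has $s>5d/2$ derivatives. This is condition (2.16) of [6], where it is conjectured that the requirement can be weakened considerably.

We determine how far it can be weakened, and describe what the estimator does beyond that point. The obstruction is a single large observation. Such an observation has a negligible effect on the linearized estimator. If the mean function of the model is bounded on one side, however, the actual estimator responds to it superlinearly.

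### 1.2. The Estimator and its Linearization

Let $P_n$ be the empirical measure of the data $(X_i,Y_i)$, $1\le i\le n$, with $X_i\in\mathcal X\subset\mathbb R^d$. Let $P$ be its limit. We write $\|\cdot\|_\beta$ for the norm of $W_2^\beta(\mathcal X)$. The penalized likelihood is defined on $W_2^m$ by

$$l_{n\lambda}(\theta)=P_n\,\rho(Y\mid X,\theta(X))+\lambda J(\theta),\qquad J(\theta)=|\theta|_m^2+\iota\|\theta\|_0^2, \tag{1.1}$$

where $|\theta|_m^2=\int|D^m\theta|^2=\sum_{|\alpha|=m}\int|D^\alpha\theta|^2$ and $\iota$ is 0 or 1.

Let $Z_{n\lambda}=Dl_{n\lambda}$, and let $Z_\lambda$ be the same expression with $P$ in place of $P_n$. Their roots are denoted by $\hat\theta$ and $\theta_\lambda$. The linearized estimator of [6] is

$$\bar\theta=\theta_\lambda-G_\lambda^{-1}Z_{n\lambda}(\theta_\lambda),\qquad G_\lambda=DZ_\lambda(\theta_\lambda). \tag{1.2}$$

Throughout we put

$$h=\lambda^{1/2m},\qquad N=nh^d,\qquad \gamma=1+4m/d .$$

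Thus $h$ is the equivalent bandwidth and $N$ is the local sample size. The variance of $\bar\theta$ in $W_2^\beta$ has order $N^{-1}h^{-2\beta}$. We say that linearization holds if

$$\|\hat\theta-\bar\theta\|_\beta^2=o_p(N^{-1}h^{-2\beta}). \tag{1.3}$$

This is conclusion (2.12) of [6], obtained there when $\lambda\gg n^{\eta-m/3d}$ for some $\eta>0$. If the true function $\theta_0$ is in $W_2^s$, bias and variance balance at $\lambda_n^*=n^{-2m/(2s+d)}$. The corresponding optimal rate for the squared $L_2$ error is $n^{-2s/(2s+d)}$.

### 1.3. Main Asymptotic Results

*The threshold under two moments.* Let $d/2<s\le m$. For a general smooth loss, (1.3) holds when $n^{-m/d}\ll\lambda\lesssim\lambda_n^*$, provided the design is random or has discrepancy $O(n^{-1/2})$ (Theorem 2.1).

Conversely, suppose $\liminf n\lambda^{d/m}=0$. Then there is a model with a convex loss, satisfying the regularity conditions of [6], in which (1.3) fails for every root and every $\beta\in[0,m]$, even on the most uniform designs (Corollary 2.3). Since $\lambda_n^*\ll n^{-m/d}$ exactly when $s<d/2$, the constant $5d/2$ can be replaced by $d/2$ and by nothing smaller.

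*The error beyond the threshold.* The example is logistic or log-linear regression with independent errors $\varepsilon_i$ of finite variance added to the responses. For a random design on a convex domain, with $\lambda\to0$ and $N\gg\log n$, Theorem 2.4 gives

$$\|\hat\theta-\bar\theta\|_0^2=\lambda^{-2}\sum_{i}\kappa(X_i,\operatorname{sgn}\varepsilon_i)\Big|\frac{\varepsilon_i}n\Big|^{\gamma}+o_p(N^{-1}+\Lambda_n),\qquad \Lambda_n=\lambda^{-2}\sum_i\Big|\frac{\varepsilon_i}n\Big|^{\gamma}. \tag{1.4}$$

The exponent $\gamma$ has a simple heuristic explanation. Each neighbor of an outlier can pull back with only a bounded force. The outlier therefore displaces the fit over a ball of radius about $w$, where $nw^d=|\varepsilon_i|$. Within that ball only the penalty limits the displacement, which has size $w^{2m}/\lambda$. The squared $L_2$ norm of this displacement is $\lambda^{-2}w^{4m+d}$.

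*Consequences.* In the setting of (1.4), let $2\le r\le\gamma$. Linearization holds for all error laws with $r$ finite moments if and only if

$$N\gtrsim n^{(\gamma-r)/(r(\gamma-2))}. \tag{1.5}$$

Suppose further that the errors are symmetric with power tails of index $r\in(2,\gamma)$. Below this threshold the squared linearization error has a stable limit law. The optimal rate in probability is attained for all continuous $\theta_0\in W_2^s$, $0<s\le m$, exactly when

$$s\ \ge\ s^*(r)=\frac d2\cdot\frac{4m-(r-1)d}{4m(r-1)-d}. \tag{1.6}$$

The expected loss has a second threshold, which matters for smooth functions as well (Corollary 2.6).

### 1.4. Some Comments

The theory of [6] was developed further in [7, 8]. The condition $nh^{2d}\to\infty$, which is the same as $\lambda\gg n^{-m/d}$, is familiar as a sufficient condition. It appears in Gu [11, Chapter 9] and, for $d=1$, in the functional Bahadur representation of Shang and Cheng [18]. Huang and Su [13] obtain rates for penalized splines with concave likelihoods under analogues of this condition and of $s>d/2$. Related rates are given by Mammen and van de Geer [16] for subexponential errors, and by Kalogridis [14] for general kernels. Theorem 2.1 is a modest variant of such results, proved by the fixed-point method of [6]. We include it to show that the counterexample is sharp. The contributions of this paper are the lower bounds and the expansion (1.4).

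Moment thresholds for empirical risk minimization over a prescribed class, expressed through the entropy of the class, are due to Han and Wellner [12], Kuchibhotla and Patra [15], and Ding, Li and Xue [9]. The last of these includes generalized linear models. Mollenhauer et al. [17] show that well-specified kernel ridge regression keeps its optimal rates under heavy tails. We know of no earlier necessary condition for (1.3) in terms of moments, and of no expansion like (1.4).

The problem that defines $\kappa$ is of the type studied by Berkovitz and Pollard [3] and by Bernis [4], who proved compactness of support by energy estimates. Section 4 combines an energy estimate with an iteration from large to small scales that stops at a random radius. This device is borrowed from homogenization theory; see Armstrong and Smart [2].

We do not treat density or hazard estimation, or smoothness and norms of order above $m$. The borderline case $\lambda\asymp n^{-m/d}$ is settled only for the example.

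## 2. Results for Generalized Smoothing

### 2.1. Assumptions

Assumption I is in force throughout.

**Assumption I.** *$\mathcal X$ is a bounded connected open set with Lipschitz boundary. The design measure has a density $f$ which is continuous and positive on $\overline{\mathcal X}$. The order $m>d/2$ is an integer, and $0<\lambda\le1$ unless otherwise stated.*

For a fixed design, $k_n$ is the supremum distance between the empirical and limiting distribution functions of the $X_i$. In the random design model (RDM) the observations are i.i.d. In both cases the responses are independent given the design.

The next assumption describes the general model. Here $\theta$ may take values in $\mathbb R^q$, dots denote derivatives in $t$, and $\psi=\dot\rho$.

**Assumption II.** (i) *$\rho(y\mid x,t)$ is $C^3$ in $t$, and $E[\psi(Y\mid x,\theta_0(x))\mid x]=0$.*

(ii) *For every $R$, $\ \sup_xE[\sup_{|t|\le R}(|\psi|^2+|\dot\psi|^2+|\ddot\psi|^2)\mid x]<\infty$.*

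(iii) *$I(x)=E[\dot\psi(Y\mid x,\theta_0(x))\mid x]$ is continuous and positive definite on $\overline{\mathcal X}$.*

The last assumption describes the example.

**Assumption III.** (i) *$\rho(y\mid x,t)=A(t)-yt$, where $A\in C^3(\mathbb R)$, $A''>0$ and $A'(-\infty)=0$. We write $\mu_+=A'(\infty)\le\infty$.*

(ii) *$\theta_0$ is continuous on $\overline{\mathcal X}$. We write $\mu_0=A'(\theta_0)$.*

(iii) *$Y_i=Y_i^0+\varepsilon_i$, where $E[Y^0\mid x]=\mu_0(x)$ and $\sup_xE[|Y^0|^j\mid x]<\infty$ for every $j$. The $\varepsilon_i$ are i.i.d., independent of the $(X_i,Y_i^0)$, with mean zero and finite variance.*

**Remarks.** (a) Assumption II follows from Assumption D of [6], provided the envelope in D(viii) is taken to be square integrable. That is how D(viii) is used in the proof of Theorem 5.4(b) there.

(b) The choices $A(t)=\log(1+e^t)$ and $A(t)=e^t$ give the logistic and log-linear losses of [6]. Assumption III then covers binary responses or counts recorded with additive noise. The lower bounds depend on the fact that $Y_i$ may fall outside the range of $A'$. For such a response $\rho$ is unbounded below. The loss in [6] is nominally nonnegative, but Assumptions A–D there restrict only its derivatives, and the normal mean and variance example given there is also unbounded below.

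### 2.2. Notation and the Profile of an Outlier

The letters $K$ and $c$ denote positive constants that may depend on the model but not on $n$ or $\lambda$. They may change from line to line. For positive, possibly random, $a_n$, the symbol $o_p(a_n)$ means $a_n\,o_p(1)$. The bilinear form of $J$ is $J(\cdot,\cdot)$. We put

$$\|\phi\|_{(\lambda)}^2=\|\phi\|_0^2+\lambda J(\phi),$$

and write $\|\cdot\|_{(\lambda)}^*$ for the dual norm.

Under Assumption III, for $x\in\overline{\mathcal X}$ and $\sigma=\pm1$, define on $W_2^m(\mathbb R^d)\cap L_1(\mathbb R^d)$

$$F_{x,\sigma}(V)=|V|_m^2+f(x)\int\{\mu_+V^+(y)-\mu_0(x)V(y)\}\,dy-\sigma V(0), \tag{2.1}$$

with the convention $\infty\cdot0=0$. By Lemma A2.1 this functional has a unique minimizer $U_{x,\sigma}$. We set

$$\kappa(x,\sigma)=\int U_{x,\sigma}^2 .$$

The function $\kappa$ is continuous in $x$. It is positive, except that $\kappa(x,+1)=0$ when $\mu_+=\infty$.

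For example, let $m=d=1$. Put $b=f\mu_0$ if $\sigma=-1$, and $b=f\cdot(\mu_+-\mu_0)$ if $\sigma=+1$. The Euler equation gives $U(y)=\frac{\sigma b}4(\frac1{2b}-|y|)_+^2$, so that $\kappa=1/(1280\,b^3)$.

### 2.3. Summary of Asymptotic Results

**Theorem 2.1.** *Suppose Assumption II holds and $\theta_0\in W_2^s$ with $d/2<s\le m$. Suppose $k_n=O(n^{-1/2})$ or the RDM holds. Let $\lambda\to0$ and $n\lambda^{d/m}\to\infty$. Then there is $\delta>0$ such that, with probability tending to one, each of $Z_\lambda$ and $Z_{n\lambda}$ has exactly one root with $\|\theta-\theta_0\|_\infty\le\delta$. These roots satisfy*

$$\|\hat\theta-\bar\theta\|_\beta^2=o_p\big(h^{-2\beta}(N^{-1}+h^{2s})\big),\qquad0\le\beta\le m,$$

$$\|\hat\theta-\theta_0\|_\beta^2=O_p\big(h^{-2\beta}(N^{-1}+h^{2s})\big),\qquad0\le\beta\le s.$$

In particular $\lambda_n^*$ is admissible and gives the optimal rate.

Call a fixed design *regular* if $k_n\to0$ and there is a $K$ with the following property. For every $\eta>0$ and all large $n$, each ball of radius $R\ge n^{(\eta-1)/d}$ contains at most $KnR^d$ design points. Uniform grids are regular, and so are all designs with $k_n\le n^{-1+o(1)}$. By Bernstein's inequality, so is almost every realization of the RDM, with a nonrandom $K$.

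**Theorem 2.2.** *Suppose Assumption III holds and the design is regular. Let $0\le\beta\le m$, and let $n^\eta\le y_n\le n$ for some $\eta>0$. There is $c>0$ such that, with probability at least $(1-o(1))(1-e^{-cnP(\varepsilon\le-y_n)})$, the following holds. For every $\lambda\le c(y_n/n)^{2m/d}$, every root of $Z_{n\lambda}$ satisfies*

$$\|\hat\theta-\theta_0\|_\beta^2\ge c\lambda^{-2}(y_n/n)^{\gamma-2\beta/d},\qquad\|\hat\theta\|_\infty\ge c\,(y_n/N)^{2m/d}.$$

**Corollary 2.3.** *Let the design be regular and let $\liminf n\lambda_n^{d/m}=0$. In Assumption III take $\theta_0=0$ and $Y^0\equiv\mu_0$. There is a symmetric error law of finite variance such that, along a subsequence and for every $\beta\in[0,m]$,*

$$\inf\{Nh^{2\beta}\|\theta-\bar\theta\|_\beta^2:\ Z_{n\lambda}(\theta)=0\}\to\infty\quad\text{in probability}.$$

In this model $\psi=A'(t)-y$ has constant positive variance, and its derivatives are nonrandom. For the logistic and log-linear losses it therefore satisfies Assumption D of [6]. Assumptions A–C there hold too if $\mathcal X$ is a ball and $m>3d/2$.

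**Theorem 2.4.** *Suppose Assumption III and the RDM hold, and $\mathcal X$ is convex. Let $\lambda\to0$ and $N/\log n\to\infty$. Then, with probability tending to one, $Z_\lambda$ and $Z_{n\lambda}$ have unique roots. The expansion (1.4) holds, and*

$$\|\hat\theta-\bar\theta\|_{(\lambda)}^2\le K\Lambda_n+o_p(N^{-1}). \tag{2.2}$$

**Corollary 2.5.** *Assume the hypotheses of Theorem 2.4.*

(a) *If $E\min\{N^{2-\gamma}|\varepsilon|^\gamma,\,n\}\to0$, then (1.3) holds for all $\beta\in[0,m]$. If $\mu_+<\infty$ or $\varepsilon$ is symmetric, this condition is also necessary for (1.3) with $\beta=0$.*

(b) *Let $2\le r\le\gamma$. Then (1.3) with $\beta=0$ holds for all error laws with $E|\varepsilon|^r<\infty$ if and only if (1.5) holds.*

**Corollary 2.6.** *Assume the model of Theorem 2.4. Let $\varepsilon$ be symmetric with $P(|\varepsilon|>y)\sim Cy^{-r}$, where $2<r<\gamma$.*

(a) *If $\log n\ll N\ll n^{(\gamma-r)/(r(\gamma-2))}$, then $\lambda^2n^{\gamma(1-1/r)}\|\hat\theta-\bar\theta\|_0^2$ converges in law to a positive stable variable $S$. With $\sigma$ an independent random sign,*

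$$Ee^{-tS}=\exp\{-C\,\Gamma(1-r/\gamma)\,E[\kappa(X,\sigma)^{r/\gamma}]\,t^{r/\gamma}\}.$$

(b) *Let $0<s\le m$ and*

$$a=\min\Big\{\frac{2s}{2s+d},\ \frac{s\gamma(1-1/r)}{s+2m}\Big\}.$$

*The second entry is the smaller exactly when $s<s^*(r)$. If $\theta_0\in W_2^s$ and $\lambda=n^{-am/s}$, then $\|\hat\theta-\theta_0\|_0^2=O_p(n^{-a})$. If $s<s^*(r)$, there is a continuous $\theta_0\in W_2^s$ with the following property. For each $\eta>0$, with probability tending to one, all roots for all $\lambda>0$ satisfy $\|\hat\theta-\theta_0\|_0^2\ge n^{-a-\eta}$.*

(c) *Let $\iota=1$, so that $\hat\theta$ exists for all data. Let $\theta_0\in W_2^s$ with $0<s\le m$, and let $\lambda\to0$ and $N\gg\log n$. Then for large $n$*

$$c\lambda^{-2}n^{1-r}\le E\|\hat\theta-\theta_0\|_0^2\le K(h^{2s}+N^{-1}+\lambda^{-2}n^{1-r}).$$

*At $\lambda=\lambda_n^*$ the expected loss is thus $O(n^{-2s/(2s+d)})$ if and only if $r\ge1+(4m+2s)/(2s+d)$.*

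**Remarks.** (a) The lower bound in part (b) covers every data-driven choice of $\lambda$.

(b) For $m=s=2$ and $d=1$, the threshold in part (c) is $r=17/5$. With Student errors on three degrees of freedom, the loss at $\lambda_n^*$ is $O_p(n^{-4/5})$, while its expectation has exact order $n^{-2/5}$.

(c) For the errors of Corollary 2.6, take $n^{(\gamma-r)/(r(\gamma-2))}\ll N\ll n^{1/r}$. Then (1.3) holds by Corollary 2.5(a), although $\|\hat\theta\|_\infty\to\infty$ by Theorem 2.2. A contraction argument on a uniformly bounded neighborhood of $\theta_0$ cannot reach this range.

Section 3 proves the first three results. Sections 4 and 5 prove Theorem 2.4, and Section 6 derives its corollaries.

## 3. The Threshold under Second Moments

**Proof of Theorem 2.1.** We condition on the design and use only that $k_n=o(h^d)$. The cells of Appendix A1 then contain $O(N)$ points each.

Let $W_i$ be an entry of $\dot\psi_i=\dot\psi(Y_i\mid X_i,\theta_0(X_i))$, or its absolute value, or the envelope of $|\ddot\psi|$ over $|t|\le\|\theta_0\|_\infty+1$. Fix $l$ and $\eta>0$. By Chebyshev's inequality, the probability that $|\sum_{X_i\in Q}(W_i-EW_i)|>\eta N$ for some cell $Q$ of side $h/l$ is $O(h^{-d}N^{-1})$. This tends to zero.

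Since $I$ is uniformly continuous, Lemma A1.1 applies to the entries of the measure $n^{-1}\sum\dot\psi_i\delta_{X_i}-If\,dx$. Put $G^0(\phi,\chi)=P[\phi'I\chi]+2\lambda J(\phi,\chi)$. The mean value theorem and (A1.1) give, for $Z=Z_{n\lambda}$ or $Z_\lambda$ and uniformly over $\|\theta-\theta_0\|_\infty\le1$,

$$|DZ(\theta)(\phi,\chi)-G^0(\phi,\chi)|\le\{K\|\theta-\theta_0\|_\infty+o_p(1)\}\,\|\phi\|_{(\lambda)}\|\chi\|_{(\lambda)}. \tag{3.1}$$

The form $G^0$ is uniformly equivalent to $\|\cdot\|_{(\lambda)}^2$. Hence for small $\delta$, with probability tending to one, the map $\theta\mapsto\theta-(G^0)^{-1}Z(\theta)$ has Lipschitz constant at most $1/2$ on the convex set $\mathcal U=\{\|\theta-\theta_0\|_\infty\le\delta\}$. This gives uniqueness.

Take $\theta^\circ$ from Lemma A1.2. By that lemma, Assumption II and (A1.1), both $Z_\lambda(\theta^\circ)$ and $EZ_{n\lambda}(\theta^\circ)$ have dual norm $O(h^s)$. Point evaluations have squared dual norm $O(h^{-d})$, so the centered part of $Z_{n\lambda}(\theta^\circ)$ has expected squared dual norm $O(N^{-1})$.

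Now $h^s+N^{-1/2}=o(h^{d/2})$. By (A1.1), the ball about $\theta^\circ$ of radius $2\|(G^0)^{-1}Z(\theta^\circ)\|_{(\lambda)}$ therefore lies in $\mathcal U$. It is mapped into itself, so both roots exist. They are within $O_p(h^s+N^{-1/2})$ of $\theta^\circ$ in $\|\cdot\|_{(\lambda)}$, and they converge uniformly to $\theta_0$.

Finally, with $u=\hat\theta-\theta_\lambda$,

$$G_\lambda(\hat\theta-\bar\theta)=\int_0^1\{G_\lambda-DZ_{n\lambda}(\theta_\lambda+tu)\}u\,dt .$$

By (3.1) this has dual norm $o_p(\|u\|_{(\lambda)})$. Both assertions now follow from (A1.1) and Lemma A1.2. *Q.E.D.*

Under Assumption III, the equation $Z_{n\lambda}(\hat\theta)=0$ reads

$$P_n[(A'(\hat\theta)-\mu_0)\phi]+2\lambda J(\hat\theta,\phi)=P_n[(Y-\mu_0)\phi]\qquad\text{for all }\phi\in W_2^m. \tag{3.2}$$

**Proof of Theorem 2.2.** Fix a closed cube inside $\mathcal X$. It contains at least $cn$ design points. Let $i$ be the first index with $X_i$ in this cube and $\varepsilon_i\le-y_n$. Such an index exists with probability at least $1-e^{-cnP(\varepsilon\le-y_n)}$. Given $i$, the variables $Y_i^0$ and $Y_j$, $j\ne i$, are independent and have bounded second moments.

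Define $R$ by $nR^d=c_1y_n$. Here $c_1$ is small enough that $R\le1$ and the ball $B(X_i,R)$ has closure in $\mathcal X$. By regularity, the sum

$$|Y_i^0|+\sum_{j\ne i,\ |X_j-X_i|<R}|Y_j|$$

has conditional mean and variance at most $Kc_1y_n$. For small $c_1$ it is therefore at most $y_n/2$ with conditional probability $1-o(1)$. This event does not involve $\lambda$.

Let $\phi(x)=\varphi((x-X_i)/R)$, where $\varphi$ is smooth, is supported in the unit ball, and satisfies $0\le\varphi\le1=\varphi(0)$. Since $A'>0$, equation (3.2) gives

$$2\lambda J(\hat\theta,\phi)\le P_n[Y\phi]\le-\frac{y_n}{2n}.$$

Integration by parts gives $J(\hat\theta,\phi)=\int\hat\theta\,\mathcal L\phi$, where $\mathcal L=(-1)^m\sum_{|\alpha|=m}D^{2\alpha}+\iota$. Hence $|\int\hat\theta\,\mathcal L\phi|\ge cR^d/\lambda$.

The $L_1$ norm of $\mathcal L\phi$ is at most $KR^{d-2m}$, which proves the bound on $\|\hat\theta\|_\infty$. It also shows that $|\int(\hat\theta-\theta_0)\mathcal L\phi|\ge cR^d/\lambda$ when $\lambda/R^{2m}$ is small enough. The norm of $\mathcal L\phi$ in $W_2^{-\beta}(\mathbb R^d)$ is at most $KR^{d/2-2m+\beta}$. Therefore $\|\hat\theta-\theta_0\|_\beta\ge c\lambda^{-1}R^{d/2+2m-\beta}$. *Q.E.D.*

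**Proof of Corollary 2.3.** Here $\theta_\lambda=0$. By (A1.1), $E\|\bar\theta\|_\beta^2\le KN^{-1}h^{-2\beta}$.

Along a subsequence, $b_n=\sqrt n/N\to\infty$. Put $a_n=\log\min(b_n,n)$ and $y_n=\sqrt n/a_n$. Thin the subsequence until $\sum1/a_n<\infty$ and $\sum2a_n/n<1$. Let $\varepsilon$ have mass $a_n/n$ at each of $\pm y_n$ for $n$ in the subsequence, and put the remaining mass at zero. The variance is $2\sum1/a_n<\infty$.

Along the subsequence, $nP(\varepsilon\le-y_n)\to\infty$ and $y_n/N=b_n/a_n\to\infty$. By Theorem 2.2, with probability tending to one every root satisfies

$$Nh^{2\beta}\|\hat\theta\|_\beta^2\ge c\,(b_n/a_n)^{\gamma-2\beta/d}\,b_n^{-2}.$$

This tends to infinity, because $\gamma-2\beta/d\ge1+2m/d>2$. *Q.E.D.*

## 4. Existence of Minimizers and a Pointwise Bound

From here on, Assumption III and the RDM hold and $\mathcal X$ is convex. We bound $\hat\theta(z)$ in terms of the smallest radius beyond which the data around $z$ obey the law of large numbers.

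Let $\Phi$ be the set of functions on $\mathbb R^d$ that vanish outside the open unit ball and satisfy $|\varphi(y)-\varphi(y')|\le|y-y'|^{1/4}$. It is compact in the supremum norm, and its members are bounded by 1. Write $\varphi_{z,R}(x)=\varphi((x-z)/R)$ and

$$\Delta(z,R)=R^{-d}\sup_{\varphi\in\Phi}\big\{|P_n[(Y-\mu_0)\varphi_{z,R}]|+|(P_n-P)\varphi_{z,R}|\big\}.$$

Rescaling the test functions shows that

$$\Delta(z,R)\le(R'/R)^{d+1}\Delta(z',R')\qquad\text{if }R'\ge R+|z-z'|. \tag{4.1}$$

Let $L=2\operatorname{diam}\mathcal X$, and call the radii $2^{-j}L$, $j\ge0$, *dyadic*. For a constant $\delta_0\le1$ chosen below, let $\mathcal E_n$ be the event that $\Delta(z,L)\le\delta_0$ for all $z\in\mathcal X$. Let $R_n(z)$ be the largest dyadic $R$ with $\Delta(z,R)>\delta_0$, or zero if there is none.

**Theorem 4.1.** *There are constants $\delta_0$, $\lambda_0$ and $K$ such that the following holds on $\mathcal E_n$ for all $\lambda\le\lambda_0$. The operator $Z_{n\lambda}$ has a unique root. If $z\in\mathcal X$ and $\max(h,R_n(z))\le R\le L$, then the function*

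$$V(y)=\lambda R^{-2m}\hat\theta(z+Ry),\qquad y\in\Omega=\{y:\ |y|<1,\ z+Ry\in\mathcal X\},$$

*has norm at most $K$ in $W_2^m(\Omega)$ and in $C^{1/4}(\Omega)$. In particular,*

$$|\hat\theta(z)|\le K\{1+\lambda^{-1}R_n(z)^{2m}\}. \tag{4.2}$$

*The same statements hold for $Z_\lambda$ and $\theta_\lambda$, with $R_n\equiv0$.*

**Proof.** The sets $\Omega$ are convex, lie in the unit ball, and contain a ball of fixed radius. The Sobolev, interpolation and Bramble–Hilbert inequalities therefore hold on them with uniform constants [1, 5, 19]. Since $m-d/2\ge1/2$, every $V\in W_2^m(\Omega)$ satisfies

$$\|V\|_{C^{1/4}}+\|V\|_m\le K(\|V\|_{L_1}+|V|_m),\qquad\|V\|_{m-1}\le K\|V\|_0^{1/m}\|V\|_m^{1-1/m}. \tag{4.3}$$

Because $\theta_0$ is bounded and $A''>0$, we also have, for all $t$ and $x$,

$$A(t)-\mu_0(x)t\ge c|t|-K,\qquad(A'(t)-\mu_0(x))\,t\ge c|t|-K. \tag{4.4}$$

Fix a smooth $\zeta$ with $0\le\zeta\le1$, supported in the unit ball and equal to 1 for $|y|\le1/2$. Any $V$ as above has a Hölder extension to $\mathbb R^d$. So $\zeta V$ and $\zeta|V|$ agree on $\Omega$ with members of $K(\|V\|_{L_1}+|V|_m)\Phi$. When $R=L$, we have $\zeta=1$ on $\Omega$.

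*Existence.* Taking $R=L$, we find that on $\mathcal E_n$

$$l_{n\lambda}(\theta)\ge c\|\theta\|_{L_1}-K-K\delta_0(\|\theta\|_{L_1}+|\theta|_m)+\lambda|\theta|_m^2 .$$

For small $\delta_0$ the continuous convex functional $l_{n\lambda}$ is thus coercive, and it has a minimizer. By convexity, roots and minimizers coincide. The difference $\phi$ of two minimizers vanishes at the design points and has $|\phi|_m=0$. Then $0=P_n|\phi|\ge(c-K\delta_0)\|\phi\|_{L_1}$, so $\phi=0$.

*The energy inequality.* Put $v=\lambda\hat\theta$ and

$$T(R)=R^{-2m-d}\int_{\mathcal X\cap B(z,R)}(|v|+|D^mv|^2)=\|V\|_{L_1(\Omega)}+|V|_m^2 .$$

Suppose $\Delta(z,R)\le\delta_0$. Take $\phi=\zeta_{z,R}v$ in (3.2). Apply (4.4), drop the nonnegative term containing $\iota$, and divide by $R^{2m+d}$. The bound on $\Delta$ controls both the right side of (3.2) and the replacement of $P_n$ by $P$. With $T=T(R)$, Leibniz's rule gives

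$$\int_\Omega\zeta\,(|V|+|D^mV|^2)\le K\big\{\delta_0(T+T^{1/2})+(h/R)^{2m}+|V|_m\|V\|_{m-1}\big\}. \tag{4.5}$$

The last term comes from derivatives of $\zeta$, and is absent when $R=L$.

If $T\le1$, then $\|V\|_0^2\le\|V\|_\infty\|V\|_{L_1}\le KT^{3/2}$. By (4.3), the last term of (4.5) is then at most $KT^{1+1/4m}$. So there is a constant $K_1$, not depending on $\delta_0$, such that

$$T(L)\le K_1\{\delta_0T(L)+\delta_0T(L)^{1/2}+(h/L)^{2m}\}\quad\text{on }\mathcal E_n, \tag{4.6}$$

$$T(R/2)\le K_1\{T^{1+1/4m}+\delta_0T^{1/2}+(h/R)^{2m}\}\quad\text{if }T\le1\text{ and }\Delta(z,R)\le\delta_0. \tag{4.7}$$

*Iteration.* Choose $T_0\le1$ with $K_1T_0^{1/4m}\le1/3$. Then choose $\delta_0$ with $K_1\delta_0\le T_0^{1/2}/3$, and $K_2\ge1$ with $K_1K_2^{-2m}\le T_0/3$. Finally choose $\lambda_0$ so that $K_2h\le L$.

If $T(L)>T_0$, each of the three terms on the right of (4.6) is at most $T(L)/3$, and the last is strictly less. This is impossible, so $T(L)\le T_0$. By (4.7) and induction, $T(R')\le T_0$ for every dyadic $R'\ge\max(R_n(z),K_2h)$.

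For $R$ as in the theorem, take the least dyadic $R'\ge\max(R,K_2h)$. Then $T(R)\le(2K_2)^{2m+d}T(R')$, and (4.3) gives the norm bounds. The choice $R=\max(h,R_n(z))$ gives (4.2). For $\theta_\lambda$, replace $P_n$ by $P$, so that $\Delta\equiv0$. *Q.E.D.*

The next lemma says that $R_n(z)$ is large essentially only near an outlier. We use the Fuk–Nagaev inequality [10] in the following form. If the $W_i$ are independent and centered with total variance $B$, then for $x>0$ and $j\ge1$,

$$P\Big(\sum W_i\ge x,\ \max W_i\le x/j\Big)\le(ejB/x^2)^j. \tag{4.8}$$

Put $w_i=|\varepsilon_i/n|^{1/d}$ and $B_i=B(X_i,K_0w_i)$.

**Lemma 4.2.** (a) *For every $j$ there are $c$ and $K$ such that $P(\mathcal E_n^c)\le nP(|\varepsilon|>cn)+Kn^{-j}$. In particular $P(\mathcal E_n)\to1$.*

(b) *There are a constant $K_0\ge(2/\delta_0)^{1/d}$ and random variables $\Xi_n\ge0$ with $E\Xi_n\le KN^{-4m/d}$ such that, for all Borel sets $S\subset\mathcal X$,*

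$$\lambda^{-2}\int_SR_n(z)^{4m}dz\le\Xi_n+K\lambda^{-2}\sum_{i:\,B_i\cap S\ne\emptyset}\min(1,|\varepsilon_i/n|^\gamma).$$

**Proof.** Fix $\delta>0$. Take a sufficiently fine finite net of $\Phi$ and adjoin the indicator of the unit ball. Replacing $\varphi$ by a net point at distance $\eta$ changes $(P_n-P)[W\varphi_{z,R}]$ by at most $\eta(P_n+P)[|W|1_{B(z,R)}]$. Hence there is $\delta'>0$ such that $\Delta(z,R)>\delta$ implies

$$|(P_n-P)[W\varphi_{z,R}]|>\delta'R^d \tag{4.9}$$

for some $\varphi$ in this finite set and some $W$ among $1$, $Y^0-\mu_0$, $|Y^0-\mu_0|$, $\varepsilon$, $|\varepsilon|$.

After multiplication by $n$, the sum in (4.9) has variance at most $KnR^d$. Apply Rosenthal's inequality for the first three choices of $W$, and (4.8) for the last two. For every $j$ we obtain constants $c$ and $K$ with

$$P\Big(\Delta(z,R)>\delta,\ \max_{|X_i-z|<R}|\varepsilon_i|\le cnR^d\Big)\le K(nR^d)^{-j}. \tag{4.10}$$

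Part (a) follows from (4.10) with $R=2L$ and $\delta=2^{-d-1}\delta_0$, together with (4.1).

For (b), take $\delta=\delta_0$ and $j>4m/d$. Let $R_n^0(z)$ be the largest dyadic $R$ for which the event in (4.10) occurs, or zero if there is none. Then

$$ER_n^0(z)^{4m}\le\sum_RR^{4m}\min\{1,K(nR^d)^{-j}\}\le Kn^{-4m/d}.$$

So $\Xi_n=\lambda^{-2}\int_{\mathcal X}(R_n^0)^{4m}$ has the required expectation.

If $R_n(z)>R_n^0(z)$, there is an index $i$ with $|X_i-z|<R_n(z)<c^{-1/d}w_i$. For $K_0\ge c^{-1/d}$ this gives $z\in B_i$ and $R_n(z)\le\min(L,K_0w_i)$. Integration over $S$ completes the proof. *Q.E.D.*

## 5. The Error of Linearization

We now prove Theorem 2.4, whose hypotheses are in force in this section. Existence and uniqueness of the roots follow from Theorem 4.1 and Lemma 4.2(a).

### 5.1. The Upper Bound

By Theorem 4.1, the cell norms $\|\theta_\lambda\|_Q$ of Appendix A1 are bounded. Hence the form

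$$G_\lambda(\phi,\chi)=P[A''(\theta_\lambda)\phi\chi]+2\lambda J(\phi,\chi)$$

is uniformly equivalent to $\|\cdot\|_{(\lambda)}^2$. Let $g_x$ represent evaluation at $x$ for this form. Then $g_x(x')=g_{x'}(x)$, and (A1.1) gives $\|g_x\|_{(\lambda)}^2+\|g_x\|_\infty\le Kh^{-d}$.

Since $Z_\lambda(\theta_\lambda)=0$,

$$\bar u:=\bar\theta-\theta_\lambda=(P_n-P)\big[(Y-A'(\theta_\lambda(X)))\,g_X\big].$$

Define $\tilde u$ in the same way with the extra factor $1\{|Y|\le\tau_n\}$, where $\tau_n=(N/\log n)^{1/2}\to\infty$. Computing variances gives

$$E\|\bar u\|_{(\lambda)}^2+E\|\tilde u\|_{(\lambda)}^2\le K/N,\qquad E\|\bar u-\tilde u\|_{(\lambda)}^2=o(1/N). \tag{5.1}$$

For fixed $\delta\in(0,1)$, Bernstein's inequality gives $P(|\tilde u(x)|>\delta)\le2e^{-c\delta^2N/\tau_n}$. Here $N/\tau_n\gg\log n$. The $W_2^m$ norm of $\tilde u$, and so its Hölder norm, is bounded by a fixed power of $n$. A union bound over a net of polynomial size therefore shows that $P(\|\tilde u\|_\infty>\delta)=O(n^{-j})$ for every $j$.

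Let $\xi_n$ be the quantity in Lemma A1.1 for the design marginal of $P_n-P$. Bernstein's inequality for the cell counts shows that it obeys the same tail bound. For a small constant $\xi_0$, put

$$\mathcal G_n=\mathcal E_n\cap\{\|\tilde u\|_\infty\le1,\ \xi_n\le\xi_0\}.$$

Then $P(\mathcal G_n^c)\le P(\mathcal E_n^c)+O(n^{-j})$. We work on $\mathcal G_n$.

Let $\tilde\theta=\theta_\lambda+\tilde u$ and $t_n=\|Z_{n\lambda}(\tilde\theta)\|_{(\lambda)}^*$. By Taylor's theorem,

$$Z_{n\lambda}(\tilde\theta)\phi=G_\lambda(\tilde u-\bar u,\phi)+(P_n-P)[A''(\theta_\lambda)\tilde u\phi]+O(\|\tilde u\|_\infty P_n|\tilde u\phi|).$$

Lemma A1.1 then gives

$$t_n\le K\{\|\bar u-\tilde u\|_{(\lambda)}+(\xi_n+\|\tilde u\|_\infty)\|\tilde u\|_{(\lambda)}\}.$$

By (5.1), it follows that

$$t_n^2=o_p(1/N),\qquad E[t_n^2;\mathcal G_n]\le K/N. \tag{5.2}$$

Put $e=\hat\theta-\tilde\theta$ and $H(t)=\min(t^2,|t|)$. Since $\tilde\theta$ is bounded, $(A'(\hat\theta)-A'(\tilde\theta))e\ge cH(e)$. Therefore

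$$cP_nH(e)+2\lambda J(e)\le-Z_{n\lambda}(\tilde\theta)e\le t_n\|e\|_{(\lambda)} .$$

Since $\|H(e)\|_Q\le2\|e\|_Q^2$, Lemma A1.1 lets us replace $P_n$ by $P$:

$$\int H(e)+\lambda J(e)\le K\{t_n\|e\|_{(\lambda)}+\xi_n\|e\|_{(\lambda)}^2\}. \tag{5.3}$$

By (4.2), at each point either $|e|\le K$ or $|e|\le K\lambda^{-1}R_n^{2m}$. So for every $S\subset\mathcal X$,

$$\int_Se^2\le K\int H(e)+K\lambda^{-2}\int_SR_n^{4m}. \tag{5.4}$$

Combine (5.3) with (5.4) for $S=\mathcal X$. If $\xi_0$ is small enough, we obtain

$$\|e\|_{(\lambda)}^2\le K\Big\{t_n^2+\lambda^{-2}\int_{\mathcal X}R_n^{4m}\Big\}. \tag{5.5}$$

By (5.2) and Lemma 4.2(b), the right side is at most $K\Lambda_n+o_p(1/N)$. With (5.1), this proves (2.2). Substituting back into (5.3) gives

$$\int H(e)=o_p(N^{-1}+\Lambda_n). \tag{5.6}$$

### 5.2. Isolated Outliers

For fixed $M$, the terms of $N\Lambda_n$ with $|\varepsilon_i|\le MN$ have total expectation

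$$E\big[\varepsilon^2(|\varepsilon|/N)^{\gamma-2};\ |\varepsilon|\le MN\big].$$

This tends to zero by dominated convergence. We can therefore choose $M_n\to\infty$ so that the indices outside $\mathcal O=\{i:|\varepsilon_i|>M_nN\}$ contribute $o_p(1/N)$ to $\Lambda_n$.

Let $\Delta^0$ be $\Delta$ computed with the $\varepsilon_j$, $j\in\mathcal O$, replaced by zero. Call $i\in\mathcal O$ *$\delta$-isolated* if

(i) $\operatorname{dist}(X_i,\partial\mathcal X)\ge w_i/\delta$;

(ii) $\sum_{j\in\mathcal O\setminus\{i\}}w_j^d\,1\{|X_j-X_i|\le R\}\le\delta R^d$ for all $R>0$;

(iii) $\Delta^0(X_i,R)\le\delta$ for all $R\ge h$.

**Lemma 5.1.** *There is a sequence $\delta_n\to0$ for which the set $\mathcal I$ of $\delta_n$-isolated indices satisfies*

$$\lambda^{-2}\sum_{i\notin\mathcal I}|\varepsilon_i/n|^\gamma=o_p(N^{-1}+\Lambda_n).$$

**Proof.** Fix $\delta$. Let $\mathcal F$ be generated by $\mathcal O$ and $(\varepsilon_j)_{j\in\mathcal O}$. The variable $\omega_n=\sum_{\mathcal O}w_j^d$ is $\mathcal F$-measurable, and $E\omega_n=E[|\varepsilon|;|\varepsilon|>M_nN]\to0$. Given $\mathcal F$, the $(X_j,Y_j^0)$ keep their original law. The remaining errors are i.i.d. and independent of these pairs, with mean $o(1)$ and bounded variance.

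Fix $i\in\mathcal O$. Condition (i) fails with conditional probability at most $K\omega_n^{1/d}/\delta$. By the Hardy–Littlewood weak type inequality for the measure $\sum_{j\in\mathcal O\setminus\{i\}}w_j^d\delta_{X_j}$, condition (ii) fails with conditional probability at most $K\omega_n/\delta$.

For (iii), condition also on $X_i$. The term $j=i$ contributes at most $(1+|Y_i^0-\mu_0(X_i)|)/nR^d$ to $\Delta^0(X_i,R)$. For the other terms, use the net argument leading to (4.9) and Chebyshev's inequality. For large $n$ and $R\ge h$, this gives

$$P\big(\Delta^0(X_i,R)>2^{-d-1}\delta\mid\mathcal F\big)\le K(\delta)/nR^d.$$

Sum over $R=2^jh$, $j\ge0$, and apply (4.1), which holds for $\Delta^0$ as well. So (iii) fails with conditional probability at most $K(\delta)/N$.

The fraction of $\sum_{\mathcal O}|\varepsilon_i|^\gamma$ due to indices that are not $\delta$-isolated thus has conditional expectation $o_p(1)$. This holds for each fixed $\delta$, and hence for some $\delta_n\to0$. *Q.E.D.*

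**Lemma 5.2.** *There is a nonrandom sequence $\eta_n\to0$ such that, on $\mathcal E_n$, every $i\in\mathcal I$ satisfies*

$$\Big|\lambda^2w_i^{-4m-d}\int_{B_i}\hat\theta^2-\kappa(X_i,\operatorname{sgn}\varepsilon_i)\Big|\le\eta_n .$$

**Proof.** The argument is deterministic. Take any sequence of data sets in $\mathcal E_n$, with $n\to\infty$, and any indices $i\in\mathcal I$. It suffices to find a subsequence along which the left side tends to zero. We may assume that $X_i\to x\in\overline{\mathcal X}$ and that $\operatorname{sgn}\varepsilon_i=\sigma$.

Write $w=w_i$. Then $w\to0$ by (i), and $(w/h)^d>M_n\to\infty$. The functions

$$U_n(y)=\lambda w^{-2m}\hat\theta(X_i+wy)$$

are defined for $|y|<1/\delta_n$.

*Compactness.* Fix $y$ and $\eta>0$, and let $z=X_i+wy$. By (ii), (iii) and (4.1), for large $n$ and all $R\ge\eta w$,

$$\Delta(z,R)\le(w/R)^d\,1\{R>w|y|\}+2\delta_n(1+|y|/\eta)^{d+1}.$$

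Since $K_0^{-d}\le\delta_0/2$, this has two consequences. First, $R_n(X_i)\le K_0w$ eventually. Second, $R_n(z)=o(w)$ whenever $|y|\ge K_0$.

By the first consequence and Theorem 4.1, $U_n$ is bounded in $W_2^m$ on every fixed ball. A subsequence therefore converges, weakly in $W_2^m$ and uniformly on every ball, to a function $U$. By the second consequence and (4.2), $U(y)=0$ for $|y|\ge K_0$.

*The limiting equation.* Let $\nu_n=(nw^d)^{-1}\sum_j\delta_{(X_j-X_i)/w}$. By (iii), $\nu_n\to f(x)\,dy$ vaguely. Define the nonnegative measures

$$d\pi_n=A'(w^{2m}U_n/\lambda)\,d\nu_n .$$

For $\varphi\in C_c^\infty(\mathbb R^d)$, take $\phi=\varphi_{X_i,w}$ in (3.2) and divide by $w^d$. By (ii) and (iii), the right side tends to $\sigma\varphi(0)$. The term containing $\iota$ is $O(w^{2m})$. It follows that $\pi_n$ converges vaguely to a Radon measure $\pi\ge0$ satisfying

$$2\int D^mU\cdot D^m\varphi+\int\varphi\,d\pi-f(x)\mu_0(x)\int\varphi=\sigma\varphi(0). \tag{5.7}$$

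By mollification, (5.7) holds for all compactly supported $\varphi\in W_2^m$.

*Identification.* Since $w^{2m}/\lambda\to\infty$, the density $d\pi_n/d\nu_n$ tends to $0$ on $\{U<0\}$ and to $\mu_+$ on $\{U>0\}$. The convergence is uniform on compact subsets. So $\pi$ vanishes on $\{U<0\}$.

If $\mu_+<\infty$, then $\pi\le\mu_+f(x)\,dy$, with equality on $\{U>0\}$. If $\mu_+=\infty$, then $U\le0$, because $\pi$ is locally finite. In either case, every compactly supported $V$ with $F_{x,\sigma}(V)<\infty$ satisfies

$$\int(V-U)\,d\pi\le f(x)\int\mu_+(V^+-U^+).$$

Taking $\varphi=V-U$ in (5.7) now gives $F_{x,\sigma}(V)-F_{x,\sigma}(U)\ge|V-U|_m^2\ge0$. A general $V$ is approximated by $\zeta(\cdot/R)V$ with $R\to\infty$. Hence $U=U_{x,\sigma}$.

Finally,

$$\lambda^2w^{-4m-d}\int_{B_i}\hat\theta^2=\int_{|y|<K_0}U_n^2\to\kappa(x,\sigma),$$

and $\kappa(X_i,\sigma)\to\kappa(x,\sigma)$ by continuity. *Q.E.D.*

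### 5.3. Proof of the Expansion

By (ii), distinct $i,j\in\mathcal I$ satisfy $|X_i-X_j|\ge\delta_n^{-1/d}\max(w_i,w_j)$. For large $n$ the balls $B_i$, $i\in\mathcal I$, are therefore disjoint. By (i) they lie in $\mathcal X$.

On $\mathcal G_n$ the function $\tilde\theta$ is bounded, while $w_i^{2m}/\lambda\to\infty$ uniformly over $\mathcal I$. So Lemma 5.2 remains true with $e$ in place of $\hat\theta$. Summing over $\mathcal I$ and using Lemma 5.1, we obtain

$$\sum_{i\in\mathcal I}\int_{B_i}e^2=\lambda^{-2}\sum_{i=1}^n\kappa(X_i,\operatorname{sgn}\varepsilon_i)|\varepsilon_i/n|^\gamma+o_p(N^{-1}+\Lambda_n).$$

The set $S=\mathcal X\setminus\bigcup_{\mathcal I}B_i$ meets no ball $B_i$ with $i\in\mathcal I$. By (5.4), (5.6) and Lemmas 4.2(b) and 5.1, we have $\int_Se^2=o_p(N^{-1}+\Lambda_n)$.

Finally, $\hat\theta-\bar\theta=e+(\tilde u-\bar u)$. By (5.1) and (5.5),

$$\|\hat\theta-\bar\theta\|_0^2=\|e\|_0^2+o_p(N^{-1}+\Lambda_n).$$

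This proves (1.4), and with it Theorem 2.4. *Q.E.D.*

## 6. Application to Errors with Finitely Many Moments

Since $\lambda^2=(N/n)^{\gamma-1}$, we have

$$N\Lambda_n=n^{-1}N^{2-\gamma}\sum_i|\varepsilon_i|^\gamma. \tag{6.1}$$

**Proof of Corollary 2.5.** (a) A sum of $n$ i.i.d. nonnegative variables $W_{ni}$ tends to zero in probability if and only if $nE\min(W_{n1},1)\to0$. This is seen by taking Laplace transforms. By (6.1), the stated condition is therefore equivalent to $N\Lambda_n=o_p(1)$. Sufficiency follows from (2.2) and (A1.1).

If $\mu_+<\infty$, the main term of (1.4) is at least $c\Lambda_n$. If $\varepsilon$ is symmetric, the same bound holds with conditional probability at least $1/2$ given the $|\varepsilon_i|$. In either case (1.4) gives necessity.

(b) Put $b_n=(N^{2-\gamma}n^{\gamma/r-1})^{r/\gamma}$. Condition (1.5) says that $b_n$ is bounded. We have $\min\{N^{2-\gamma}|\varepsilon|^\gamma,n\}\le b_n|\varepsilon|^r$, and the left side tends to zero pointwise. Dominated convergence and (a) give sufficiency.

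Now suppose $b_n$ is unbounded. Choose a subsequence with $\sum1/b_n<\infty$ and $\sum2/n<1$. Along it, put mass $1/n$ at each of $\pm(nN^{\gamma-2})^{1/\gamma}$, and put the remaining mass at zero. Then $E|\varepsilon|^r=2\sum1/b_n<\infty$, while the expectation in (a) is at least 2 along the subsequence. *Q.E.D.*

**Proof of Corollary 2.6.** (a) The variable $\kappa(X,\operatorname{sgn}\varepsilon)|\varepsilon|^\gamma$ has tail asymptotic to $C\,E[\kappa(X,\sigma)^{r/\gamma}]\,t^{-r/\gamma}$, and $r/\gamma<1$. By the stable limit theorem, the sum of $n$ copies divided by $n^{\gamma/r}$ converges in law to $S$. In the same way,

$$\Lambda_n=O_p(\lambda^{-2}n^{-\gamma(1-1/r)}). \tag{6.2}$$

Also $\lambda^2n^{\gamma(1-1/r)}/N=N^{\gamma-2}n^{1-\gamma/r}\to0$. The claim now follows from (1.4).

(b) We first bound the bias. By Theorem 4.1, $A'(\theta_\lambda)-\mu_0$ equals $\theta_\lambda-\theta_0$ times a function lying between two positive constants. Test the equation $Z_\lambda(\theta_\lambda)=0$ against $\theta_\lambda-\theta^\circ$, with $\theta^\circ$ from Lemma A1.2. The Cauchy–Schwarz inequality gives

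$$\|\theta_\lambda-\theta_0\|_0^2+\lambda J(\theta_\lambda)\le K\{\|\theta^\circ-\theta_0\|_0^2+\lambda J(\theta^\circ)\}\le Kh^{2s}. \tag{6.3}$$

Let $\lambda_1=n^{-am/s}$, with bandwidth $h_1$ and root $\hat\theta_1$. Then $h_1^{2s}=n^{-a}$. By the definition of $a$ and (6.2), both $N^{-1}$ and $\Lambda_n$ are $O_p(n^{-a})$ at $\lambda_1$. From (2.2), (5.1) and (6.3),

$$\|\hat\theta_1-\theta_0\|_0^2+\lambda_1J(\hat\theta_1)=O_p(n^{-a}). \tag{6.4}$$

This is the upper bound.

Now let $s<s^*(r)$, which implies $s<d/2$. With $x^{(1)}$ the first coordinate of $x$, take

$$\theta_0(x)=\sum_{j\ge1}c_j\cos(2^jx^{(1)}),\qquad c_j=j^{-1}2^{-js}.$$

This function is continuous and belongs to $W_2^s$. Let $\eta'>0$ be small.

For $\lambda\le\lambda_1$, apply Theorem 2.2 with $y_n=n^{1/r-\eta'}$. Its restriction on $\lambda$ is met, because $\gamma/(s+2m)>2/d$. With probability tending to one, all roots for these $\lambda$ satisfy

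$$\|\hat\theta-\theta_0\|_0^2\ge c\lambda_1^{-2}(y_n/n)^\gamma=cn^{-a-\gamma\eta'} .$$

For $\lambda>\lambda_1$, every root minimizes $l_{n\lambda}$. Adding the two minimality inequalities gives $J(\hat\theta)\le J(\hat\theta_1)$, which is $O_p(h_1^{2s-2m})$ by (6.4). Fix $\chi\in C_c^\infty(\mathcal X)$ with $\int\chi=2$, and put

$$\phi_j=2^{-jm}\partial_1^m\{\chi(x)\cos(2^jx^{(1)}-m\pi/2)\}.$$

Then $\|\phi_j\|_0\le K$. Integration by parts gives $|\int\hat\theta\phi_j|\le K2^{-jm}J(\hat\theta)^{1/2}$. The rapid decay of the Fourier transform of $\chi$ gives $\int\theta_0\phi_j=c_j(1+o(1))$.

Choose $j$ with $2^j\asymp h_1^{-1-\eta'}$. Uniformly in $\lambda>\lambda_1$,

$$K\|\hat\theta-\theta_0\|_0\ge c\,h_1^{s+s\eta'}/\log n-O_p(h_1^{s+m\eta'}).$$

The first term dominates, since $s<m$. As $h_1^{2s}=n^{-a}$ and $\eta'$ is arbitrarily small, the lower bound follows.

(c) The lower bound is Theorem 2.2 with $y_n=n$, applied conditionally on the design.

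For the upper bound, note that $nE\min(1,|\varepsilon/n|^\gamma)\le Kn^{1-r}$, because $r<\gamma$. The contribution of $\mathcal G_n$ to the expectation is then bounded as stated by (5.1), (5.2), (5.5), (6.3) and Lemma 4.2(b).

For arbitrary data, the inequality $l_{n\lambda}(\hat\theta)\le l_{n\lambda}(0)$ and convexity of $A$ give $\lambda J(\hat\theta)\le P_n[(Y-A'(0))\hat\theta]$. Since $\iota=1$, this implies

$$\|\hat\theta\|_\infty\le K\lambda^{-1}(1+P_n|Y|).$$

By Lemma 4.2(a), $P(\mathcal G_n^c)\le Kn^{1-r}$. By (4.8) with $j\ge r$, we have $P(P_n|Y|>t)\le Kn^{1-r}t^{-r}$ for $t\ge2E|Y|+1$. Since $r>2$, it follows that $E[(1+P_n|Y|)^2;\mathcal G_n^c]\le Kn^{1-r}$. So $\mathcal G_n^c$ contributes at most $K\lambda^{-2}n^{1-r}$. *Q.E.D.*

## A1. Estimates on Cells

A *cell* of side $h$ is a nonempty intersection of $\mathcal X$ with a half-open cube of the grid $h\mathbb Z^d$. For such a cell $Q$, put

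$$\|\phi\|_Q=\sup_Q|\phi|+h^{1/4}\sup_{x\ne x'\in Q}\frac{|\phi(x)-\phi(x')|}{|x-x'|^{1/4}} .$$

This norm is submultiplicative. For $0\le\beta\le m$,

$$h^\beta\|\phi\|_\beta\le K\|\phi\|_{(\lambda)},\qquad h^d\|\phi\|_\infty^2\le h^d\sum_Q\|\phi\|_Q^2\le K\|\phi\|_{(\lambda)}^2. \tag{A1.1}$$

The first bound is the interpolation inequality. For the second, extend $\phi$ to $\mathbb R^d$ by Stein's operator [19], which is bounded on both $L_2$ and $W_2^m$. Then apply the rescaled Sobolev imbedding on each cube and sum.

**Lemma A1.1.** *Let $\sigma_n$ be random signed measures on $\mathcal X$. Let $\xi_n$ be the least number such that*

$$\Big|\int F\,d\sigma_n\Big|\le\xi_nh^d\sum_Q\|F\|_Q\qquad\text{for all }F.$$

*For each integer $l\ge1$, with $Q'$ ranging over the cells of side $h/l$,*

$$\xi_n\le h^{-d}\Big\{l^d\max_{Q'}|\sigma_n(Q')|+Kl^{-1/4}\max_Q|\sigma_n|(Q)\Big\}.$$

*Thus $\xi_n=o_p(1)$ if the second maximum is $O_p(h^d)$ and the first is $o_p(h^d)$ for each $l$. Moreover, $|\int\phi\chi\,d\sigma_n|\le K\xi_n\|\phi\|_{(\lambda)}\|\chi\|_{(\lambda)}$.*

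**Proof.** On each $Q'\subset Q$, replace $F$ by one of its values there. The error is at most $Kl^{-1/4}\|F\|_Q$. This gives the bound on $\xi_n$. The last assertion follows from the Cauchy–Schwarz inequality and (A1.1). *Q.E.D.*

**Lemma A1.2.** *Let $\theta_0\in W_2^s$ with $0<s\le m$. There is $\theta^\circ\in W_2^m$ such that*

$$\lambda J(\theta^\circ)\le Kh^{2s},\qquad\|\theta^\circ-\theta_0\|_\beta\le Kh^{s-\beta}\quad(0\le\beta\le s).$$

*If $s>d/2$, then also $h^d\sum_Q\sup_Q|\theta^\circ-\theta_0|^2\le Kh^{2s}$.*

**Proof.** Extend $\theta_0$ to an element of $W_2^s(\mathbb R^d)$, and delete the frequencies above $1/h$. Plancherel's theorem gives the first two bounds. For $s>d/2$, Sobolev's imbedding gives $\sum\sup|g|^2\le K\|g\|_s^2$, where the sum runs over unit cubes. Rescaling this inequality gives the third bound. *Q.E.D.*

## A2. The Profile Problem

**Lemma A2.1.** *The functional (2.1) has a unique minimizer, and $\kappa(\cdot,\sigma)$ is continuous on $\overline{\mathcal X}$. Moreover, $\kappa(x,\sigma)=0$ if and only if $\sigma=+1$ and $\mu_+=\infty$.*

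**Proof.** The integrand in (2.1) is at least $c|V|$. Applying (4.3) on large balls shows that, for every $\eta>0$,

$$\|V\|_\infty\le\eta\|V\|_{L_1}+K(\eta)|V|_m. \tag{A2.1}$$

Hence $F_{x,\sigma}(V)\ge c(\|V\|_{L_1}+|V|_m^2)-K$, uniformly in $x$. Since $\|V\|_0^2\le\|V\|_\infty\|V\|_{L_1}$, a minimizing sequence is bounded in $W_2^m\cap L_1$. A subsequence converges weakly and locally uniformly. By Fatou's lemma, its limit $U_x$ is a minimizer.

The functional is the sum of $|V|_m^2$ and a convex functional. Therefore

$$F_{x,\sigma}(V)-F_{x,\sigma}(U_x)\ge|V-U_x|_m^2 ,$$

which gives uniqueness.

Add this inequality for $V=U_{x'}$ to the one with $x$ and $x'$ exchanged. The minimizers are bounded in $L_1$, and $f$ and $\mu_0$ are continuous. So $|U_x-U_{x'}|_m\to0$ as $x'\to x$. By (A2.1) the convergence is uniform, and hence it holds in $L_2$. Thus $\kappa$ is continuous.

If $\sigma=+1$ and $\mu_+=\infty$, then $F_{x,\sigma}\ge0$, so $U_x=0$. Otherwise, take a smooth compactly supported $\varphi\ge0$ with $\varphi(0)=1$ and $\int\varphi$ small. Then $F_{x,\sigma}(t\sigma\varphi)<0$ for small $t>0$, so $U_x\ne0$. *Q.E.D.*
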